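# Robust belief elicitation with unknown attention costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarding accurate beliefs also rewards learning, so an elicitation task may change the belief it is meant to measure. Robust scoring rules prevent this, but they must be tailored to the subject's attention cost. We construct a single three-round mechanism, independent of the cost, in which every optimal strategy reports the exact prior and acquires no information beforehand. It works for every finite state space and full-support prior. The cost must be convex, lower semicontinuous, strictly Blackwell monotone, finite for finite signals that rule out no state, and independent of the timing of learning. Posterior separability is not needed. Payments have finite expectation, and they can be bounded if weak signals have no first-order cost. With two states, every mechanism that is robust for all posterior-separable costs must sometimes induce learning after the report. For subjects with quadratic costs and moderate priors, we also determine, up to an absolute constant, how strongly such mechanisms can penalize small misreports.

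KEYWORDS: Belief elicitation, prior beliefs, rational inattention, robust scoring rules, detail-free mechanisms.

JEL CODES: C91, D82, D83.

## 1. Introduction

An experimenter who pays for accurate beliefs gives her subject a reason to investigate before he answers. She may then record a belief that exists only because she asked. Schotter and Trevino (2014) call this a Heisenberg problem, and Grewenig et al. (2022) find that incentivized survey respondents do look answers up. The problem matters whenever the object of interest is the belief itself, as when we test a theory of choice or estimate the opinions of a population.

Tsakas (2018, 2020) shows that attention costs offer a way out. If the cost is posterior-separable, a scoring rule can be steep enough to make truth-telling strictly optimal and still too flat to make learning worthwhile. He calls such a rule *robust*. However, the rule depends on the cost, which is no easier to observe than the belief. When the cost is uncertain, his guarantee is approximate. The obstacle seems basic: under any strictly proper rule, a subject who learns cheaply enough will learn. So we ask: *can the prior be elicited exactly, and under strict incentives, from a subject whose attention cost is unknown?*

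It can. With two states, the following procedure does it.

1. The subject reports a probability $r$.
2. A scoring rule is drawn at random and shown to him. He names two forecasts, one weakly below $r$ and one weakly above.
3. A coin is tossed. On heads, he may learn whatever he likes, and he then picks one of his two forecasts to be scored. On tails, he gets nothing.

With $n$ states, he names $n$ forecasts whose convex hull contains $r$. We call this the *shortlist mechanism*.

The mechanism lets the subject learn, but makes him want to wait. A truthful subject can list exactly the posteriors that he plans to reach. Learning early therefore gains him nothing, and it is wasted on tails. A subject who misreports must spend a slot on covering his report. Whatever his cost, some rules in the lottery make him want all $n$ slots for forecasts close to his prior.

Our main result (Theorem 1) is that one lottery over rules works for all full-support priors and all attention costs in a large class. Its essential requirements are convexity, strict Blackwell monotonicity, and that the cost depends on what is learned rather than when. The class contains every continuous posterior-separable cost. Thus the theorem dispenses with knowledge of the cost, and it covers the two extensions that Tsakas (2018, Section 7) leaves open, namely more than two states and costs that are not posterior-separable. It does so by going beyond one-shot scoring rules.

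We then ask what any solution must give up. Take two states and a mechanism with finitely many rounds that is robust for all posterior-separable costs. Theorem 2 bounds the loss from reporting $x$ instead of the prior $\mu$ by the learning that ends strictly between $\mu$ and $x$. The measurement can therefore be exact, but it must sometimes disturb the belief afterwards. Theorem 3 considers subjects with quadratic costs and moderate priors, and compares their incentives with those of the best robust scoring rule for a known cost. Summed over the orders of magnitude of the cost and of the misreport, these relative incentives are at most 2. Shortlist mechanisms achieve every allocation of this budget, up to an absolute constant.

Apart from Tsakas's work, the closest paper is Chambers and Lambert (2021). They elicit priors and later beliefs through random menus; see also Karni (2020). We borrow the use of random decision problems, but information arrives exogenously in their model. Our cost axioms are essentially those of Lipnowski and Ravid (2023), and Lemma A2 is a case of their argument that strictly monotone costs make suitable signals uniquely optimal.

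Section 2 sets up the model and Section 3 states the main result. Sections 4 and 5 treat disturbance and the strength of incentives. Sections 6 and 7 discuss applications and limitations. Proofs are in the Appendix.

## 2. Preliminaries

**Scoring rules.** The state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $\Delta$ be the simplex of beliefs, with Euclidean norm $|\cdot|$. A risk-neutral subject (he) has a full-support prior $\mu$, which the experimenter (she) does not know. An *act* $a\in\mathbb R^n$ is a state-contingent payment. For a finite set $A$ of acts, write $h_A(\nu):=\max_{a\in A}a\cdot\nu$.

We use scoring rules that combine a menu of bets with a quadratic score. Given a finite nonempty $A\subset\mathbb Q^n$ and a rational $\beta>0$, the forecast $x\in\Delta$ earns
$$S_x(\omega):=a_x(\omega)+\beta\,(2x_\omega-|x|^2),$$
where $a_x$ is the first act in $A$, in some fixed order, that maximizes $a\cdot x$. With $\phi_S(\nu):=h_A(\nu)+\beta|\nu|^2$, we have
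$$S_x\cdot\nu\le\phi_S(\nu)-\beta|\nu-x|^2,\qquad S_\nu\cdot\nu=\phi_S(\nu).\tag{1}$$
Hence $S$ is strictly proper. Its payments are bounded in absolute value by $\|S\|:=\beta+\max_{a\in A}\|a\|_\infty$. Let $\mathcal S$ be the countable set of these rules, and let $\mathcal S_B:=\{S\in\mathcal S:\|S\|\le B\}$.

**Costly attention.** Let $\Pi(\mu)$ be the set of distributions of posteriors with mean $\mu$. It is compact in the weak topology. We write $\langle f,\pi\rangle:=\int f\,d\pi$, we let $\delta_\mu$ be the point mass at $\mu$, and we write $\pi\succeq\rho$ if $\pi$ is Blackwell more informative than $\rho$. The subject has a cost function $C:\Pi(\mu)\to[0,\infty]$, also unknown to the experimenter. The cost is *posterior-separable* if
$$C(\pi)=K(\mu)-\langle K,\pi\rangle$$
for a continuous, strictly concave $K:\Delta\to\mathbb R$.

**Mechanisms.** A mechanism has finitely many rounds $t=1,\dots,T$. In round $t$ the subject may learn, and then sends a message $m_t$. The set of feasible messages may depend on the history. The first message includes a *report* $r\in\Delta$. After each round $t<T$, the experimenter announces a draw $z_t$, which has countably many possible values and is independent of the state and the past. The messages and the draws $z=(z_1,\dots,z_{T-1})$ determine an act $a$. We require $\|a\|_\infty\le b(z)$ for some $b$ with finite expectation. All sets and maps are Borel.

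A *strategy* is a joint distribution of beliefs $\nu_t$, feasible messages $m_t$ and draws $z_t$. Each draw is independent of what precedes it. The conditional mean of $\nu_t$, given everything before round $t$, is $\nu_{t-1}$, where $\nu_0=\mu$. This formulation allows private randomization.

Let $\pi_z\in\Pi(\mu)$ be the distribution of $\nu_T$ conditional on $z$. The subject's payoff is
$$\mathbb E[a\cdot\nu_T]-\mathbb E[C(\pi_z)].\tag{2}$$
So, for each realization of the draws, he pays for the signal that he acquires overall, regardless of its timing. With posterior-separable costs this is the same as paying round by round, and (2) becomes
$$\mathbb E[a\cdot\nu_T+K(\nu_T)]-K(\mu).\tag{3}$$
With other costs it is an assumption, which we discuss in Section 7.

**Robustness.** Let $V$ be the supremum of (2) over all strategies.

**Definition 1.** A mechanism is *robust* for $(\mu,C)$ if $V$ is attained and, along every sequence of strategies whose payoffs converge to $V$, both $\nu_1$ and $r$ converge to $\mu$ in probability. ◁

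In particular, every optimal strategy learns nothing before the report and reports $\mu$. Moreover, each report $x\ne\mu$ causes a strictly positive *loss*
$$L(x):=V-\sup\{\text{payoff of a strategy that reports }x\}.$$

## 3. Main result

### 3.1. Axioms

A *type* is a pair $(\mu,C)$ in which $\mu$ has full support and $C$ satisfies the following.

$(A_1)$ FEASIBILITY: $C(\delta_\mu)=0$, and $C(\pi)<\infty$ if $\pi$ is supported on finitely many full-support beliefs.

$(A_2)$ REGULARITY: $C$ is convex and lower semicontinuous.

$(A_3)$ STRICT MONOTONICITY: If $\pi\succeq\rho$ then $C(\pi)\ge C(\rho)$. The inequality is strict if $\pi\ne\rho$ and $C(\rho)<\infty$.

Convexity and monotonicity are the canonical properties of De Oliveira et al. (2017). All posterior-separable costs satisfy the axioms. So do the log-likelihood ratio costs of Pomatto et al. (2023) with positive coefficients, and nonlinear costs such as the square of mutual information.

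To bound payments we need one more condition. It holds for a posterior-separable cost whenever $K$ is differentiable at $\mu$.

$(A_4)$ NO FIRST-ORDER COST: $C(\pi)=o\big(\max_{\nu\in\operatorname{supp}\pi}|\nu-\mu|\big)$ as the finite support of $\pi$ shrinks to $\mu$.

### 3.2. Existence

Fix $\theta\in(0,1)$ and a distribution $p$ on $\mathcal S$ with $\sum_Sp_S\|S\|<\infty$. The *shortlist mechanism* $(p,\theta)$ has three rounds.

1. The subject reports $r$. A rule $S$ is then drawn from $p$ and announced.
2. He submits a list $(x_1,\dots,x_n)\in\Delta^n$ with $r\in\operatorname{conv}\{x_1,\dots,x_n\}$, repetitions allowed. A coin that shows heads with probability $\theta$ is then tossed.
3. On heads, he picks $X$ from his list and receives $S_X$. On tails, he receives nothing.

He is free to learn in every round.

**Theorem 1** (Main result). *Let $\Omega$ be finite and $\theta\in(0,1)$.*

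*(a) If $p$ has support $\mathcal S$, the shortlist mechanism is robust for every type.*

*(b) If $p$ has support $\mathcal S_B$ for some $B>0$, it is robust for every type that satisfies $(A_4)$.*

*In both cases, an optimal strategy acquires no information unless the coin has shown heads.*

Distributions as in (a) exist. For instance, enumerate the rules and give the $j$-th rule weight proportional to $2^{-j}/(1+\|S^j\|)$. Nothing in the mechanism refers to the subject's type. The probability that he ever learns anything is at most $\theta$, which the experimenter can make as small as she likes.

SKETCH OF THE PROOF AND INTUITION. Imagine that the subject could postpone all learning until he has seen the rule and the coin, and could then submit any forecast. This benchmark bounds his payoff. A truthful subject attains it, because every distribution of posteriors is a mixture of distributions that have at most $n$ atoms and mean $\mu$. He draws one of these and lists its atoms. Their convex hull contains his report automatically.

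Every optimal strategy must therefore attain the benchmark under every rule. On tails, the benchmark involves no learning. Since the coin comes after the list, he learns nothing before submitting the list.

Finally, for every type there is a menu of bets whose unique optimal signal has $n$ affinely independent posteriors, all as close to $\mu$ as we like. Under rules near this menu, the subject needs every slot for these posteriors. His list then forms a small simplex around $\mu$, and his report must lie in it. □

**Example 1.** Let $n=2$ and identify a belief with the probability of state 1. Take $K(\nu)=\kappa\nu(1-\nu)$ and a rule with $\phi_S(\nu)=\gamma|\nu-c|+s\nu^2$, where $s<\kappa$. The optimal posteriors are
$$c\pm\frac{\gamma}{2(\kappa-s)},$$
provided that they lie in $[0,1]$ and $\mu$ lies between them. If $\mu=c=0.4$, $\kappa=2$, $s=1$ and $\gamma=0.1$, the subject wants to list $0.35$ and $0.45$. Had he reported $0.6$, he would have to give up one of them. A subject with a very small $\kappa$ would list $0$ and $1$ under this rule, whatever he reported. He is disciplined by the rules with smaller $\gamma$ and $s$. ◁

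## 4. Unavoidable disturbance

The shortlist mechanism sometimes changes the subject's belief after recording it. *Could a better mechanism avoid this?*

In this section and the next, $n=2$ and beliefs are numbers in $[0,1]$. We write posterior-separable types as $(\mu,K)$. Call a mechanism *universal* if it is robust for every such type with $K$ differentiable at $\mu$. Both mechanisms in Theorem 1 are universal.

Let $\ell_{\mu,x}$ be the affine function that agrees with $K$ at $\mu$ and $x$. Then $K-\ell_{\mu,x}$ is positive exactly on the open interval between $\mu$ and $x$.

**Theorem 2.** *Consider a universal mechanism with two states and a posterior-separable type $(\mu,K)$. For every optimal strategy and every $x\in(0,1)\setminus\{\mu\}$,*
$$L(x)\le\mathbb E\big[(K-\ell_{\mu,x})^+(\nu_T)\big].\tag{4}$$

To see why, flatten $K$ on an interval from $\mu$ to slightly beyond $x$. A subject with the flattened cost moves freely within this interval, so a universal mechanism cannot penalize him for reporting $x$. Any penalty for the original subject must come from the difference between the two costs. That difference matters only if he ends up inside the interval.

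**Corollary 1.** *With two states, suppose that a universal mechanism is robust for $(\mu,K)$. For every interior $x\neq\mu$, every optimal strategy ends strictly between $\mu$ and $x$ with positive probability. Consequently:*

*(i) no one-round mechanism is universal;*

*(ii) no mechanism with bounded payments is robust for all posterior-separable types.*

Thus neither the later learning nor the unbounded stakes in Theorem 1(a) can be removed.

## 5. The price of cost uncertainty

*How much weaker do incentives become when the cost is unknown?* We answer this for subjects with quadratic costs $K(\nu)=\kappa\nu(1-\nu)$.

If $\kappa$ is known, a proper scoring rule with expected score $\phi$ is robust at all priors only if $\phi+K$ is concave (Tsakas, 2018). The loss from an interior report $x$ is then at most $\kappa(x-\mu)^2$, and quadratic rules come arbitrarily close to this bound. We measure a mechanism against this benchmark. For integers $k\ge0$ and $l\ge3$, define its *efficiency*
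$$e_{k,l}:=\inf\frac{L(x)}{\kappa(x-\mu)^2},$$
where the infimum is over
$$\mu\in[\tfrac14,\tfrac34],\qquad \kappa\in[2^{-k-1},2^{-k}],\qquad |x-\mu|\in[2^{-l-1},2^{-l}].$$

**Theorem 3.** *Let there be two states.*

*(a) Every universal mechanism satisfies $\sum_{k,l}e_{k,l}\le2$.*

*(b) There is an absolute constant $c_0>0$ with the following property. For all nonnegative numbers $q_{k,l}$ with $\sum_{k,l}q_{k,l}\le1$, some shortlist mechanism is robust for every type and has $e_{k,l}\ge c_0\,q_{k,l}$ for all $k,l$.*

The condition resembles Kraft's inequality for code lengths (Cover and Thomas, 2006). No universal mechanism retains a fixed fraction of the benchmark incentive at all scales. Even efficiency of order $1/((k+1)l)$ is impossible. On the other hand, order $1/((k+1)^2l^2)$ is attainable. The price of not knowing the cost is therefore polylogarithmic in $1/\kappa$ and $1/|x-\mu|$, and no mechanism improves on shortlists by more than a constant factor.

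SKETCH OF THE PROOF. By Theorem 2, deterring a misreport of a given size requires learning of about that size. Incentives at different sizes thus compete for the same probability of learning. Different cost levels also compete. Whatever the mechanism, a subject can be made to learn only partially at few cost levels, on average over priors. Inequality (C.2) makes this precise. For (b), we reserve probability proportional to $q_{k,l}$ for rules with stakes of order $2^{-k}$ and kinks spaced about $2^{-l}$ apart. □

## 6. Revisiting the motivation

**Population beliefs.** Suppose that the respondents in a random sample are types in the sense of Section 3.1 and behave optimally. Under Theorem 1(a), their reports are exactly their priors. The empirical distribution of reports is therefore an unbiased estimate of the population distribution of priors. This remains true when costs differ across respondents and are correlated with beliefs. No estimate of the distribution of costs is needed.

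**Testing models of choice.** An experimenter can run the mechanism after a choice has been made and recover the belief that the subject holds at that point. She needs no earlier task to calibrate his attention cost.

## 7. Discussion

**Other related literature.** Work on scoring rules with information acquisition usually aims to encourage learning (Clemen, 2002; Li and Libgober, 2023). Papakonstantinou et al. (2011) use two stages to deal with unknown costs, also for that purpose. Pęski and Stewart (2025) study elicitation that leaves an *action* undistorted, with beliefs held fixed. For posterior-separable costs, see Caplin et al. (2022). Our proofs use concavification (Kamenica and Gentzkow, 2011) and the extreme points of moment sets (Winkler, 1988).

**The timing of costs.** Outside the posterior-separable class, (2) has two substantive implications. Splitting a signal across rounds does not reduce its cost. Also, the subject may resolve an uninformative part of his signal early, such as the choice among shortlists, at no extra charge. We make no claim for technologies that violate these properties. We also assume that he has no other pending decision that depends on the state.

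**Finite lotteries and list length.** Suppose that $p$ has finite support. Optimal strategies still involve no learning before the coin, and the submitted list still contains the prior in its convex hull (Lemma A1). The experimenter obtains a guaranteed bracket, though not necessarily the exact prior. The limit of $n$ slots matters. With $n+1$ slots, a posterior-separable subject could list his posteriors and cover any report with the spare slot.

**Risk attitudes.** The bounded payments in Theorem 1(b) can be converted into probabilities of winning a prize. Suppose that the subject maximizes state-independent expected utility minus attention costs. His utility for the prize then merely rescales $C$, so the experimenter need not know it either.

**Practical strength.** Our proof gives $c_0=5\times10^{-8}$, which we have not tried to optimize. Theorem 3 identifies rates. Whether shortlists provide useful incentives at laboratory stakes is an empirical question.

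## A. Proofs of Section 3

### A.1. Intermediate results

Fix a type and a shortlist mechanism. Code heads as 1 and tails as 0. For $S\in\mathcal S$, let
$$v(S):=\max_{\pi\in\Pi(\mu)}\{\langle\phi_S,\pi\rangle-C(\pi)\}.$$
The maximum exists by compactness and $(A_2)$. Given a strategy and a rule $S$ with $p_S>0$, let
$$u_S:=\mathbb E[S_X\cdot\nu_3\mid S,1]-C(\pi_{S,1}).$$
By (1),
$$v(S)-u_S\ \ge\ \beta\,\mathbb E[|X-\nu_3|^2\mid S,1]+\big[v(S)-\langle\phi_S,\pi_{S,1}\rangle+C(\pi_{S,1})\big],\tag{A.1}$$
and both terms on the right are nonnegative. The draws are independent of the past, so Jensen's inequality gives
$$\mathbb E|\nu_1-\mu|^2\le\mathbb E[|\nu_2-\mu|^2\mid S]\le\mathbb E[|\nu_3-\mu|^2\mid S,0].\tag{A.2}$$

**Lemma A1.** *For every $p$, the value is $V=\theta\sum_Sp_Sv(S)$, and a truthful strategy attains it. The payoff of any strategy falls short of $V$ by*
$$\sum_Sp_S\big[\theta\,(v(S)-u_S)+(1-\theta)\,C(\pi_{S,0})\big].\tag{A.3}$$
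*Every optimal strategy learns only after heads, and it submits lists whose convex hull contains $\mu$.*

PROOF. By (2), expression (A.3) is the difference between $\theta\sum_Sp_Sv(S)$ and the payoff. Its terms are nonnegative. We construct a strategy that makes them all zero.

An extreme point $\rho$ of $\Pi(\mu)$ has at most $n$ points in its support. Otherwise there are disjoint sets $U_0,\dots,U_n$ of positive measure. The vectors $\int_{U_i}\nu\,d\rho\in\mathbb R^n$ satisfy a nontrivial linear relation, say with coefficients $c_i$. For small $\varepsilon>0$, the measures $(1\pm\varepsilon\sum_ic_i1_{U_i})\rho$ are then distinct elements of $\Pi(\mu)$ with average $\rho$, a contradiction.

By Choquet's theorem, every point of a compact metrizable convex subset of a locally convex space is the barycenter of a probability measure on the extreme points (Phelps, 2001). Hence a maximizer for $v(S)$ is a mixture of distributions $\rho\in\Pi(\mu)$ with at most $n$ atoms.

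Let the subject report $\mu$ without learning. On seeing $S$, he privately draws such a $\rho$ and lists its atoms, in lexicographic order and with repetitions if needed. The list is feasible because $\rho$ has mean $\mu$. On tails he learns nothing. On heads he learns according to $\rho$ and picks $X=\nu_3$. This makes (A.3) zero.

Any optimal strategy therefore has $C(\pi_{S,0})=0$, so $\pi_{S,0}=\delta_\mu$ by $(A_3)$. Then $\nu_1=\nu_2=\mu$ by (A.2). On heads, $X=\nu_3$ by (A.1). So, conditional on the list, $\nu_3$ takes values in the list and has mean $\mu$. □

**Lemma A2.** *For every $\varepsilon>0$ there is a set $A_*$ of $n$ acts such that $\langle h_{A_*},\pi\rangle-C(\pi)$ has a unique maximizer $\pi_*\in\Pi(\mu)$. The support of $\pi_*$ consists of $n$ affinely independent beliefs within distance $\varepsilon$ of $\mu$. Under $(A_4)$, the acts can be chosen arbitrarily close to $0$.*

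PROOF. STEP 1: Let $\mathcal P$ be the set of nonnegative $n\times n$ matrices whose columns sum to one. We read $P_{i\omega}$ as the probability of signal $i$ in state $\omega$. Let $\pi_P$ be the induced distribution of posteriors, and put $c(P):=C(\pi_P)$.

For $t\in(0,1)$, we obtain $\pi_{tP+(1-t)P'}$ from $t\pi_P+(1-t)\pi_{P'}$ by pooling the two posteriors that carry each label $i$. So $c$ is convex by $(A_2)$ and $(A_3)$. Suppose that $c(P)$ and $c(P')$ are finite and that, for some $i$, the $i$-th rows of $P$ and $P'$ are linearly independent. Then pooling changes the distribution, so the convexity inequality is strict.

STEP 2: For $\eta\in(0,1)$ define
$$P^\eta_{i\omega}:=\frac{1-\eta}{n}+\eta\,1_{\{i=\omega\}}.$$
This matrix is positive and invertible. Its $n$ posteriors are therefore affinely independent, and they converge to $\mu$ as $\eta\to0$. Choose $\eta$ so that they are within $\varepsilon$ of $\mu$.

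By $(A_1)$, $c$ is finite near $P^\eta$ in $\mathcal P$. Hence it has a subgradient $g$ at $P^\eta$, which we take to have zero column sums. Thus $P^\eta$ maximizes $f(P):=g\cdot P-c(P)$ over $\mathcal P$.

If $P$ is also a maximizer, Step 1 implies that each row of $P$ is a multiple $t_i$ of the corresponding row of $P^\eta$. Both matrices have column sums equal to one, and the rows of $P^\eta$ are linearly independent. Hence every $t_i=1$, and $P^\eta$ is the unique maximizer.

STEP 3: Let $A_*$ consist of the acts $a_i(\omega):=g_{i\omega}/\mu_\omega$. Partition $\Delta$ into Borel sets $E_i$ on which $a_i$ is optimal. For $\pi\in\Pi(\mu)$, define
$$P_{i\omega}:=\frac1{\mu_\omega}\int_{E_i}\nu_\omega\,d\pi.$$
Then $P\in\mathcal P$, $\pi\succeq\pi_P$, and $\langle h_{A_*},\pi\rangle=g\cdot P$. Therefore
$$\langle h_{A_*},\pi\rangle-C(\pi)\le f(P)\le f(P^\eta).$$
Equality throughout requires $P=P^\eta$ and, by $(A_3)$, $\pi=\pi_{P^\eta}$. Conversely, $\langle h_{A_*},\pi_{P^\eta}\rangle\ge g\cdot P^\eta$. So $\pi_*:=\pi_{P^\eta}$ is the unique maximizer.

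STEP 4: Let $D$ be a matrix of unit norm with zero column sums. For small $\eta$, the matrix $P^\eta+\eta D$ lies in $\mathcal P$, and its posteriors are within $O(\eta)$ of $\mu$. Under $(A_4)$,
$$\eta\,g\cdot D\le c(P^\eta+\eta D)-c(P^\eta)\le o(\eta),$$
uniformly in $D$. Hence $g\to0$ as $\eta\to0$. □

### A.2. Proof of Theorem 1

Lemma A1 shows that $V$ is attained and proves the last sentence of the theorem. Consider a sequence of strategies whose payoffs converge to $V$.

STEP 1: Fix $S$ with $p_S>0$. By (A.3), $v(S)-u_S\to0$ and $C(\pi_{S,0})\to0$. By lower semicontinuity, every limit point of $\pi_{S,0}$ has zero cost, so it equals $\delta_\mu$. By (A.2), $\nu_1\to\mu$ in probability and $\mathbb E[|\nu_2-\mu|^2\mid S]\to0$.

STEP 2: Suppose that $r$ does not converge to $\mu$ in probability. After passing to a subsequence, there are $\varepsilon,\alpha>0$ such that $\Pr(|r-\mu|\ge\varepsilon)\ge\alpha$ under every strategy in the sequence.

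Apply Lemma A2 with $\varepsilon/2$. Let $y_1,\dots,y_n$ be the atoms of $\pi_*$, and let $v_*$ be the maximal value. In case (b), choose the acts with $\|a\|_\infty<B/2$. In either case, the support of $p$ contains rules $S^j=(A_j,\beta_j)$ with $A_j\to A_*$ and $\beta_j\to0$. Then $\phi_{S^j}\to h_{A_*}$ uniformly, and $v(S^j)\to v_*$.

By Step 1, for each $j$ we can choose a strategy from the sequence such that
$$v(S^j)-u_{S^j}\le\beta_j/j,\qquad \mathbb E[|\nu_2-\mu|^2\mid S^j]\le1/j.$$
Let $Q_j$ be the distribution of $(r,x_1,\dots,x_n,\nu_3,X)$ under this strategy, conditional on $S^j$ and heads. These distributions live on the compact set $\Delta^{n+3}$. Let $Q$ be a weak limit point.

STEP 3: The limit $Q$ has four properties.

(i) Almost surely, $r$ lies in the convex hull of the list and $X$ belongs to the list. Moreover, $Q(|r-\mu|\ge\varepsilon)\ge\alpha$. Indeed, all three events are closed, and the distribution of $r$ does not depend on the draws.

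(ii) Almost surely $X=\nu_3$, because (A.1) gives $\mathbb E_{Q_j}|X-\nu_3|^2\le1/j$.

(iii) The distribution of $\nu_3$ is $\pi_*$. Indeed, by (A.1) and lower semicontinuity, it attains $v_*$ in the problem of Lemma A2.

(iv) $\mathbb E_Q[\nu_3\mid x_1,\dots,x_n]=\mu$. Indeed, for every continuous function $f$ of the list,
$$\mathbb E_{Q_j}[f\,(\nu_3-\mu)]=\mathbb E[f\,(\nu_2-\mu)\mid S^j]\to0.$$

STEP 4: Under $Q$, conditional on the list, $\nu_3$ has mean $\mu$ and takes values in $\{y_1,\dots,y_n\}\cap\{x_1,\dots,x_n\}$. The $y_i$ are affinely independent, so $\mu$ is a convex combination of them in only one way. All the weights in this combination are positive, since they are the probabilities under $\pi_*$. Hence every $y_i$ is listed. There are only $n$ slots, so the list is exactly $\{y_1,\dots,y_n\}$. It follows that $|r-\mu|\le\varepsilon/2$ almost surely, which contradicts (i). □

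## B. Proofs of Section 4

### B.1. Intermediate results

Let $n=2$ and fix any mechanism. For a continuous, weakly concave $K$, let $V^K(\nu)$ be the supremum of (3) when the prior is $\nu\in[0,1]$. Let $V^K_x(\nu)$ be the supremum when the report must be $x$. Replacing $K$ by $K'$ changes either value by at most $2\|K-K'\|_\infty$.

**Lemma B1.** *The functions $V^K$ and $V^K_x$ are continuous and convex, and $V^K+K$ is concave.*

PROOF. Requiring the report $x$ defines another mechanism, so it suffices to treat $V^K$. We drop the superscript and use induction on the number of rounds. With no rounds left, the value is affine.

Let $V_{m,z}$ be the value of the mechanism that remains after the first message $m$ and the first draw $z$. Define
$$F:=\sup_m\sum_z\Pr(z)V_{m,z}.$$
By the induction hypothesis and dominated convergence, each sum is continuous and convex. So $F$ is bounded, convex and lower semicontinuous on $[0,1]$, and hence continuous. We claim that
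$$V+K=\operatorname{cav}(F+K),\tag{B.1}$$
where cav denotes the concave closure.

Conditional on round 1 and the first draw, the rest of any strategy is a strategy for the remaining mechanism with prior $\nu_1$. So the expectation of $a\cdot\nu_T+K(\nu_T)$ given round 1 is at most $(F+K)(\nu_1)$, and Jensen's inequality gives "$\le$". For "$\ge$", split the prior into at most two posteriors that attain the concave closure. Then use nearly optimal messages and continuation strategies, of which only countably many are needed.

By (B.1), $V$ is continuous, $V\ge F$, and $V+K$ is concave. Near an interior point where $V>F$, the function $V+K$ is affine, so $V$ is convex there. At an interior point where $V=F$, a supporting line of $F$ also supports $V$. Thus $V$ has a local supporting line at every interior point.

This implies convexity. Otherwise, $V$ minus one of its chords has a positive maximum between the endpoints of that chord. The leftmost maximizer then has no local supporting line. □

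### B.2. Proof of Theorem 2

Suppose that $x>\mu$; the other case is symmetric. Fix $y\in(x,1)$ and define
$$\bar K:=\min\{K,\ell_{\mu,y}\},\qquad K_\eta(\nu):=\bar K(\nu)+\eta\,[(\nu-\mu)(y-\nu)]^+.$$
Since $K$ is strictly concave, $\bar K$ has kinks at $\mu$ and $y$. Therefore $K_\eta$ is strictly concave for small $\eta>0$. It is also differentiable at $x$.

The mechanism is robust for $(x,K_\eta)$, so $V_x^{K_\eta}(x)=V^{K_\eta}(x)$. Letting $\eta\to0$ gives $V_x^{\bar K}(x)=V^{\bar K}(x)$.

The function $\bar K$ is affine on $[\mu,y]$. By Lemma B1, $V^{\bar K}-V_x^{\bar K}$ is therefore concave on this interval. It is nonnegative and vanishes at the interior point $x$, so it also vanishes at $\mu$.

We have $K\ge\bar K$, with equality at $\mu$. So (3) yields
$$V_x^K(\mu)\ \ge\ V_x^{\bar K}(\mu)\ =\ V^{\bar K}(\mu)\ \ge\ V^K(\mu)-\mathbb E[(K-\bar K)(\nu_T)].$$
The last inequality evaluates the given optimal strategy under $\bar K$. Since $K-\bar K=(K-\ell_{\mu,y})^+$, letting $y\downarrow x$ proves (4). □

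### B.3. Proof of Corollary 1

Robustness gives $L(x)>0$, so the first claim follows from (4). In a one-round mechanism, robustness requires $\nu_T=\nu_1=\mu$, which proves (i).

For (ii), let payments be bounded in absolute value by $B$, and take $K(\nu)=-3B|\nu-\mu|-\nu^2$. Given any strategy, the subject can generate the same messages by private randomization without learning. This lowers his expected payment by at most $2B\,\mathbb E|\nu_T-\mu|$. It saves $3B\,\mathbb E|\nu_T-\mu|+\mathbb E(\nu_T-\mu)^2$ in costs. So every optimal strategy has $\nu_T=\mu$. A mechanism that is robust for all posterior-separable types would thus contradict the first claim. □

## C. Proofs of Section 5

### C.1. Intermediate results

Let $K_0(\nu):=\nu(1-\nu)$, and write $V(\mu,\kappa):=V^{\kappa K_0}(\mu)$. For a function $f$, define
$$D^2f(\mu):=\liminf_{\eta\downarrow0}\frac{f(\mu+\eta)+f(\mu-\eta)-2f(\mu)}{\eta^2}.$$

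**Lemma C1.** *In any mechanism, every optimal strategy of the type $(\mu,\kappa K_0)$ satisfies*
$$D^2V(\cdot,\kappa)(\mu)\ge2\kappa\Pr(\nu_T\ne\mu).$$

PROOF. We suppress $\kappa$ and use induction on the number of rounds. With no rounds left, both sides are zero.

Suppose that $\nu_1$ is not almost surely $\mu$. The function $W:=V+\kappa K_0$ is concave. Optimality and the proof of (B.1) give $W(\mu)\le\mathbb E\,W(\nu_1)$. So $W$ agrees almost surely at $\nu_1$ with a supporting line at $\mu$. Since $\nu_1$ falls on each side of $\mu$ with positive probability, $W$ is affine near $\mu$. Hence $D^2V(\mu)=2\kappa$.

Suppose instead that $\nu_1=\mu$. For almost every first message $m$, the continuation strategies are optimal, and the inequality $V\ge\sum_z\Pr(z)V_{m,z}$ holds with equality at $\mu$. Each $V_{m,z}$ is convex, so its second differences are nonnegative. Fatou's lemma and the induction hypothesis give
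$$D^2V(\mu)\ge\sum_z\Pr(z)D^2V_{m,z}(\mu)\ge2\kappa\Pr(\nu_T\ne\mu\mid m).$$
Averaging over $m$ completes the proof. □

### C.2. Proof of Theorem 3(a)

STEP 1: The values $V(0,\kappa)$ and $V(1,\kappa)$ do not depend on $\kappa$. Let $\ell$ be the affine function through them, and define
$$g(\mu,\kappa):=\frac{\ell(\mu)-V(\mu,\kappa)}{\kappa}.$$
By Lemma B1, both $g(\cdot,\kappa)$ and $K_0-g(\cdot,\kappa)$ are concave. Both vanish at $0$ and $1$. Hence $0\le g\le K_0$, and $g(\cdot,\kappa)$ has a Lipschitz derivative. Also, $V(\mu,\cdot)$ is a supremum of affine functions with slopes in $[-\frac14,0]$. So $g$ is locally Lipschitz in $\kappa$.

STEP 2: For each $(\mu,\kappa)$ with $\mu$ interior, fix an optimal strategy and put
$$Q:=\Pr(\nu_T\ne\mu),\qquad I:=K_0(\mu)-\mathbb E K_0(\nu_T),\qquad J:=\mathbb E[K_0(\nu_T)1_{\{\nu_T\ne\mu\}}].$$
Then $J=QK_0(\mu)-I$.

The derivatives $g_{\mu\mu}$ and $g_\kappa$ exist almost everywhere. Where they exist, Lemma C1 gives $Q\le-g_{\mu\mu}/2$. The same strategy is feasible under every $\kappa'$, so $V(\mu,\kappa')\ge V(\mu,\kappa)-(\kappa'-\kappa)I$. This gives $I=-V_\kappa=g+\kappa g_\kappa$. Therefore, almost everywhere,
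$$0\le J\le H:=-\tfrac12K_0\,g_{\mu\mu}-g-\kappa g_\kappa.\tag{C.1}$$

Integrating by parts twice, and using $K_0''=-2$, gives $\int_0^1(-\frac12K_0\,g_{\mu\mu}-g)\,d\mu=0$. So, for every $\kappa_0\in(0,1)$,
$$\int_{\kappa_0}^1\!\int_0^1H\,d\mu\,\frac{d\kappa}{\kappa}=\int_0^1\big(g(\mu,\kappa_0)-g(\mu,1)\big)\,d\mu\le\int_0^1K_0\,d\mu=\frac16.\tag{C.2}$$

STEP 3: Fix $k$ and a point $(\mu,\kappa)$ in $R_k:=[\frac14,\frac34]\times[2^{-k-1},2^{-k}]$. For quadratic costs, $(K-\ell_{\mu,x})(\nu)=\kappa(\nu-\mu)(x-\nu)$. Apply Theorem 2 to $x=\mu\pm2^{-l}$ and add the two inequalities:
$$2e_{k,l}\le\mathbb E\,\chi\big(2^l|\nu_T-\mu|\big),\qquad\text{where }\chi(t):=[t(1-t)]^+.$$

The sum $\sum_{l\ge3}\chi(2^ld)$ vanishes unless $0<d<\frac18$. In that case, let $u$ be the largest value of $2^ld$ below one. The sum is then at most
$$\sum_{i\ge0}u2^{-i}(1-u2^{-i})=2u-\tfrac43u^2\le\tfrac34.$$
When $|\nu_T-\mu|<\frac18$, we have $K_0(\nu_T)\ge\frac7{64}$. Hence
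$$\sum_le_{k,l}\le\frac38\cdot\frac{64}{7}\,J=\frac{24}{7}\,J.$$

Each $R_k$ has measure $(\ln2)/2$ under $d\mu\,d\kappa/\kappa$. Integrating over $R_k$, summing over $k$, and using (C.1) and (C.2), we obtain
$$\sum_{k,l}e_{k,l}\le\frac{2}{\ln2}\cdot\frac{24}{7}\cdot\frac16<2.$$
□

### C.3. Proof of Theorem 3(b)

STEP 1: Fix $(k,l)$, and put $s:=2^{-k-2}$ and $\delta:=2^{-l-1}$. For each of the 28 grids $\Gamma=i\delta/28+\delta\mathbb Z$, with $i=0,\dots,27$, define
$$\phi(\nu):=s\nu^2-\tfrac s2\operatorname{dist}(\nu,\Gamma)^2=\tfrac s2\nu^2+\tfrac s2\max_{\gamma\in\Gamma}(2\gamma\nu-\gamma^2).$$
Only finitely many $\gamma$ matter on $[0,1]$, so $\phi=\phi_S$ for a rule $S\in\mathcal S$. In the present scalar notation, (1) reads $S_X\cdot\nu\le\phi(\nu)-\frac s2(\nu-X)^2$. The norms $\|S\|$ are bounded uniformly in $k$, $l$ and $i$.

Give each of these rules probability $q_{k,l}/56$. Assign the remaining probability, which is at least $\frac12$, according to a lottery as in Theorem 1(a). Let $\theta=\frac12$. By Theorem 1, the mechanism is robust for every type.

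STEP 2: Take $(\mu,\kappa,x)$ as in the definition of $e_{k,l}$. Then $\kappa\in[2s,4s]$ and $|x-\mu|\in[\delta,2\delta]$. One of the 28 grids has two adjacent points whose midpoint $c$ satisfies $|\mu-c|\le\delta/56$. Let $S$ be the corresponding rule, and write $y:=\nu-c$. Up to an affine function, $\phi+K$ equals
$$\psi(y):=-(\kappa-s)y^2-\tfrac s2\operatorname{dist}(c+y,\Gamma)^2.$$

Put $b:=s\delta/(4\kappa-2s)\in[\delta/14,\delta/6]$. For $|y|\le\delta$, the distance equals $\big||y|-\delta/2\big|$, and hence
$$\psi(b)-\psi(y)=(\kappa-\tfrac s2)(|y|-b)^2.$$
For $|y|\ge\delta$,
$$\psi(b)-\psi(y)\ge\psi(0)+sy^2=sy^2-\tfrac18s\delta^2\ge\tfrac78sy^2.$$
In both cases, $\psi(b)-\psi(y)\ge\frac s2(|y|-b)^2$.

Since $|\mu-c|\le b/4$, the value $v(S)$ is attained by the posteriors $c\pm b$. Consequently, every strategy satisfies
$$v(S)-u_S\ge\tfrac s2\,\mathbb E\big[(|\nu_3-c|-b)^2+(\nu_3-X)^2\,\big|\,S,1\big].\tag{C.3}$$

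STEP 3: Suppose that the report is $x$. The list must contain a forecast at distance at least $\delta$ from $\mu$, and hence at least $2b$ from $c$. There is only one other slot. So there is a sign $\sigma\in\{-1,1\}$, determined by the list, such that no listed forecast $\xi$ satisfies $0<\sigma(\xi-c)<2b$.

Put $w:=\sigma(\nu_3-c)$ and $w':=\sigma(X-c)$, so that $|w'-b|\ge b$. We claim that
$$(|w|-b)^2+(w-w')^2\ge\tfrac b5\big(w+\tfrac b2\big).\tag{C.4}$$

- If $w\le0$, the left side is at least $(w+b)^2\ge\max\{0,\,2b(w+\frac b2)\}$.
- If $0\le w\le2b$, it is at least $\frac12(w'-b)^2\ge\frac12b^2$.
- If $w\ge2b$, it is at least $b(w-b)$.

Each of these bounds implies (C.4).

STEP 4: Let $Z:=|\nu_2-\mu|$. Conditional on the history through round 2 and on heads, the mean of $w$ is $\sigma(\nu_2-c)\ge-\frac b4-Z$. So (C.3) and (C.4) give
$$v(S)-u_S\ge\tfrac{sb}{10}\,\mathbb E\big[\tfrac b4-Z\,\big|\,S\big].$$
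By (A.2), $C(\pi_{S,0})\ge\kappa\,\mathbb E[Z^2\mid S]\ge2s\,\mathbb E[Z^2\mid S]$. Adding the two bounds,
$$v(S)-u_S+C(\pi_{S,0})\ge s\min_{Z\ge0}\Big\{\frac{b^2}{40}-\frac{bZ}{10}+2Z^2\Big\}\ge\frac{sb^2}{50}.$$

All the other terms in (A.3) are nonnegative. Using $s\ge\kappa/4$ and $b\ge|x-\mu|/28$, we conclude that
$$L(x)\ge\frac{q_{k,l}}{56}\cdot\frac12\cdot\frac{sb^2}{50}\ge5\times10^{-8}\,q_{k,l}\,\kappa(x-\mu)^2.$$
□
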